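# The price of flow summarisation in mixed traffic: minimax rates from thinned NetFlows

Claude

*Autonomous unpublished manuscript*

## Abstract

A thinned flow summary (NetFlow) describes packet timing through two numbers: the sampled packet count and the sampled duration. Existing theory for recovering inter-renewal laws from such summaries treats a single class of traffic. We determine how much information is lost when there are $m\ge2$ unlabelled classes, each with its own unknown inter-renewal density and flow size distribution.

We assume that $m$ is known and that the densities have bounded support and Sobolev smoothness $\beta>1/2$. We also impose a linear independence condition on the densities and a positivity condition on the flow sizes. For every fixed sampling probability, and generic flow size distributions with finite mean, the minimax integrated squared error from $n$ summaries is $n^{-\beta/(m(2\beta+1))}$, up to a logarithmic factor. Thus $n$ summaries are worth about $n^{1/(2m)}$ complete flows. The order of the root falls to $2m-1$ when the classes share a size distribution and their proportions have distinct subset sums. No size distribution with finite mean does better. Finally, recording one further timestamp restores the complete-data rate $n^{-2\beta/(2\beta+1)}$, with no genericity assumption.

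## 1 Introduction

Routers rarely keep individual packets. They sample each packet with a small probability $q$, group the sampled packets into flows, and export a short record for each flow. An analyst interested in burstiness must then infer the spacing of the original packets from these records.

Rahman, Beranger, Roughan and Sisson (2020) derived a likelihood for this task. They asked how many NetFlows are needed to match inference from complete data, and when the summary loses nothing. Their answers concern a parametric model in which all flows share one inter-renewal law, and the loss is then a constant factor. A real link, however, carries video, mail and interactive traffic together. These differ in both packet spacing and flow size, and the records need not reveal the application.

This article answers the corresponding questions for a nonparametric mixture of $m$ classes. There are three contributions.

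First, we show that thinned NetFlows identify the classes and their inter-renewal laws at every sampling rate. This needs only a positivity condition, which for $q<1$ says that each class sometimes produces sufficiently long flows.

Second, and principally, we find the minimax exponent for estimating the class densities. They are assumed to be smooth and boundedly supported, with linearly independent low-order convolution powers. For $m\ge2$ and generic flow size distributions with finite mean, matching the worst-case accuracy of $n_0$ complete flows takes
$$n=n_0^{\,2m+o(1)}$$
NetFlows. The exponent is the same for every fixed $q\in(0,1]$, so it is caused by summarisation and not by thinning.

Third, we remove the loss by changing the record. If the time of the second sampled packet is also kept, the complete-data rate is attainable over the same densities, for every $m$ and $q$, under the positivity condition alone.

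Section 2 reviews earlier work and sets out the model. Section 3 constructs an estimator, and Section 4 gives identifiability and the minimax bounds. Section 5 treats the additional timestamp, and Section 6 illustrates the case of two classes. Proofs follow the Discussion.

## 2 Related work

### 2.1 Existing methods for thinned and aggregated data

Hohn and Veitch (2006) studied the inversion of sampled traffic. Murai et al. (2012) showed that unbiased estimation of heavy-tailed size distributions from sampled counts breaks down for $q<1/2$. Antunes and Pipiras (2011) estimated a single inter-renewal law from sampled inter-renewals, under strong tail conditions on the flow size. We use their formula for the sampled duration, together with the binomial inversion which they analyse.

Recovering one density from sums is the subject of decompounding (Buchmann and Grübel, 2003; Belomestny et al., 2024) and of estimation from grouped data (Duval and Kappus, 2016). In those problems all summands have a common law.

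### 2.2 Mixtures and power sums

Nonparametric mixtures are well understood when several observations from the same component are seen separately (Hall and Zhou, 2003; Bonhomme et al., 2016; Vandermeulen and Scott, 2019). A NetFlow retains only their sum.

The closest earlier result is due to Evans and Zhou (1999). Answering a question of Aldous, they showed that the marginal laws of all partial sums need not determine an exchangeable sequence; see also Lin (2016). They also showed that these laws do determine a countable mixture of non-negative i.i.d. sequences. Their result gives no rate, and their mixing weights are the same for every number of summands. Here that number is hidden, and the weights vary with it in an unknown way. We know of no earlier minimax rate for the components of a nonparametric mixture observed through sums.

The order $2m-1$ is familiar from mixtures with a scalar parameter (Heinrich and Kahn, 2018; Wu and Yang, 2020), and our treatment of a shared size distribution adapts Wu and Yang's interpolation argument. Melánová et al. (2021) study recovery from power sums by algebraic methods. The order $2m$ found here arises because the weights change with the power. We also extend a Wronskian argument of Reznick (2001) on linear dependence among powers.

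### 2.3 The multi-class traffic model

As in the Bartlett–Lewis model of Hohn et al. (2003), flows are independent finite renewal processes. A flow has a hidden class $Y\in\{1,\dots,m\}$ and a size $N$, with
$$\pi_c(j)=\mathbb P(Y=c,\ N=j).$$
Given $Y=c$ and $N$, its $N-1$ inter-renewals are independent with law $F_c$ on $(0,\infty)$. The laws $F_c$ are distinct, and their Laplace transforms are written $\varphi_c(s)=\int e^{-sx}F_c(\mathrm dx)$.

Packets are retained independently with known probability $q\in(0,1]$, and $p=1-q$. Let $K$ be the number of retained packets and $D$ the time from the first to the last of them. We observe $n$ independent copies of $(K,D)$, conditioned on $K\ge2$. These are the data of the restricted likelihood of Rahman et al. (2020).

Throughout, $|\cdot|$ is the maximum norm of a vector or matrix. Constants $C$ and $c_0$ are positive and may change between lines. They do not depend on $n$, but may depend on $q$, $m$ and the parameter space.

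## 3 A new estimator

### 3.1 The multi-class NetFlow likelihood

Define the *span* $L$ as the number of original inter-renewals between the first and last sampled packets. Counting the positions of these two packets gives the *weights*
$$
w_{c,l}:=\mathbb P(Y=c,\,L=l\mid K\ge2)=\frac{q^2}{\mathbb P(K\ge2)}\sum_{j>l}\pi_c(j)\,(j-l)\,p^{\,j-l-1}. \tag{1}
$$
Conversely,
$$
w_{c,j-1}-2p\,w_{c,j}+p^2w_{c,j+1}=\frac{q^2\,\pi_c(j)}{\mathbb P(K\ge2)},\qquad j\ge2. \tag{2}
$$
Given $(Y,L)=(c,l)$, the count $J=K-2$ is $\mathrm{Bin}(l-1,q)$ and is independent of $D\sim F_c^{*l}$. If $F_c$ has density $f_c$, the likelihood of a record is therefore
$$
\sum_{c=1}^m\sum_{l>J}w_{c,l}\binom{l-1}{J}q^Jp^{\,l-1-J}f_c^{*l}(D).
$$
We work with the transforms
$$
B_l(s)=\mathbb E\big[e^{-sD}1_{\{L=l\}}\big]=\sum_{c=1}^m w_{c,l}\,\varphi_c(s)^l .
$$
The estimator uses only the first $k$ of them, where
$$k=\binom{2m}{2}+1 .$$
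The *positivity condition* is that $w_{c,l}>0$ for all $c$ and all $l\le k$. For $q<1$, it means that each class has flows of more than $k$ packets. For $q=1$, it means that each class has flows of every size $2,\dots,k+1$.

### 3.2 The parameter space

Flows are commonly delimited by an inactivity timeout, so we take the inter-renewals to lie in $[0,1]$. Fix $\beta>1/2$ and $R,\lambda>0$.

**Definition 3.1.** Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_m)$ of probability densities supported in $[0,1]$ such that
$$
\int_{\mathbb R}(1+y^2)^\beta|\varphi_c(iy)|^2\,\mathrm dy\le R^2,
\qquad
\Big\|\sum_c a_cf_c^{*l}\Big\|_2\ge\lambda|a| \tag{3}
$$
for all $c$, all $a\in\mathbb C^m$ and all $l\le k$. Let $\mathcal W$ be a compact subset of $(0,1]^{m\times k}$, and put $\Theta=\mathcal W\times\mathcal F$. A traffic model *belongs to* $\Theta$ if $\theta=((w_{c,l})_{l\le k},f)\in\Theta$.

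No tail condition on the flow sizes is imposed by this definition. By Rellich's theorem, $\mathcal F$ is compact in $L^2$.

We take $R$ large enough and $\lambda$ small enough that (3) holds strictly, for $a\ne0$, at the smooth densities
$$f_c^\circ(x)\propto\exp\{-c/x-1/(1-x)\},\qquad 0<x<1 .$$
This is possible because their Laplace transforms satisfy $\varphi^\circ_{c+1}(s)/\varphi^\circ_c(s)\to0$ as $s\to\infty$, so their $l$-th powers are linearly independent for every $l$.

Class labels are arbitrary, so error is measured by
$$
\rho^2(\tilde f,f)=\min_{\varsigma}\sum_c\|\tilde f_{\varsigma(c)}-f_c\|_2^2 ,
$$
where $\varsigma$ ranges over permutations.

### 3.3 The NetFlow estimator

Let $g_l(j)$ be the coefficient of $u^{l-1}$ in $((u-p)/q)^j$. Since $\mathbb E[((u-p)/q)^J\mid L]=u^{L-1}$,
$$
\mathbb E[g_l(J)\mid L]=1_{\{L=l\}},\qquad |g_l(j)|\le(2/q)^j . \tag{4}
$$
This is the classical binomial inversion. Its variance can be infinite, but discounting by the duration controls it.

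Let $w_*$ be the least entry of any matrix in $\mathcal W$. By Cauchy–Schwarz, $\varphi_c(s)\le R/\sqrt{2s}$ on $\mathcal F$ for $s>0$. We may therefore fix $\sigma\ge4$ with
$$
\varphi_c(\sigma)\le\min(q^2/4,\ w_*/2)\quad\text{throughout }\mathcal F .
$$
For every model in $\Theta$,
$$
\mathbb E\big[(2/q)^{2J}e^{-\sigma D}\big]\le\mathbb E\big[(4\varphi_Y(\sigma)/q^2)^L\big]\le1. \tag{5}
$$
Hence, for $\operatorname{Re}s\ge\sigma/2$, the statistic
$$\widehat B_l(s)=\frac1n\sum_{i=1}^n g_l(J_i)\,e^{-sD_i}$$
is unbiased for $B_l(s)$ and has variance at most $1/n$.

Given $\Omega\ge1$, let $\mu$ be the sum of the uniform probability measures on the circle $|s-\sigma|=2$ and on the segment $\{\sigma+iy:|y|\le\Omega\}$. Write $\|B\|_\mu^2=\sum_{l\le k}\int|B_l|^2\,\mathrm d\mu$, and let $B^\theta$ denote the transforms determined by $\theta$.

**Definition 3.2.** The estimator $\hat\theta=(\hat w,\hat f)$ is a measurable minimiser of $\|\widehat B-B^{\vartheta}\|_\mu$ over $\vartheta\in\Theta$.

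Put $\Delta=\|B^{\hat\theta}-B^\theta\|_\mu$, where $\theta$ is the true parameter. Then $\Delta\le2\|\widehat B-B^\theta\|_\mu$. The variance bound and Cauchy's integral formula give
$$
\mathbb E\Delta^2\le\frac{8k}{n},\qquad
\max_{l\le k}\ \sup_{|s-\sigma|\le1}|B_l^{\hat\theta}(s)-B_l^\theta(s)|\le2\Delta. \tag{6}
$$

## 4 Attributes of the estimator

### 4.1 Identifiability and consistency

Identifiability needs no smoothness, support or moment assumption.

**Proposition 4.1.** *Suppose that two models, each with at most $m$ classes and each satisfying the positivity condition, give the same law to $(K,D)$. Then they have the same number of classes and, after relabelling, the same inter-renewal laws. Their weights agree at every $l$ for which the measures $F_c^{*l}$ are linearly independent. This excludes at most $\binom m2$ values of $l$.*

*Proof.* See Appendix A.1.

On $\Theta$ this can be made quantitative. Define
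$$\psi_c=\varphi_c/\varphi_c(\sigma),\qquad v_{c,l}=w_{c,l}\,\varphi_c(\sigma)^l,$$
so that $B_l=\sum_cv_{c,l}\psi_c^l$.

**Proposition 4.2.** *Let $\theta,\tilde\theta\in\Theta$, and relabel $\tilde\theta$ so that the identity attains the minimum in $\rho(\tilde f,f)$. Put*
$$\eta=\max_{l\le k}\ \sup_{|s-\sigma|\le1}|B_l^{\tilde\theta}(s)-B_l^\theta(s)| .$$
*Then, uniformly over such pairs and for each $a\in(0,1)$,*
$$
|\tilde v-v|\le C\eta,\qquad
|\tilde w-w|+\sup_{|s|\le\sigma+1}|\tilde\varphi(s)-\varphi(s)|\le C_a\eta^{a}. \tag{7}
$$

*Proof.* See Appendix A.2.

By (6), (7) and Cauchy's estimates, $\hat\theta$ estimates the weights with $l\le k$, and every moment of every class, with mean squared error $O(n^{-a})$ for all $a<1$. The densities themselves are much harder to estimate.

### 4.2 Efficiency of the NetFlow estimator

At each frequency, the records describe the vector $(\varphi_1,\dots,\varphi_m)$ through the weighted power sums
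$$P_l(z)=\sum_{c=1}^m w_{c,l}\,z_c^l,\qquad z\in\mathbb C^m .$$
If two vectors agree in $P_1,\dots,P_{\kappa-1}$, then their multiples by a small $\varepsilon$ have power sums which differ by only $O(\varepsilon^\kappa)$. This motivates the following definition.

**Definition 4.3.** Weights $w$ are *$\kappa$-ambiguous* if there are $z\ne\zeta$ in $\mathbb C^m$ with $P_l(z)=P_l(\zeta)$ for all $l<\kappa$. For $\kappa\le k$, the set $\mathcal W$ is *$\kappa$-separating* if there is $\gamma>0$ such that
$$
\max_{l\le\kappa}|P_l(z)-P_l(\zeta)|\ge\gamma\,|z-\zeta|^\kappa
\qquad\text{for all }w\in\mathcal W,\ \ |z|,|\zeta|\le1 .
$$

**Proposition 4.4.**

*(a) For $m\ge2$ there is a proper algebraic cone $Z\subset\mathbb C^{m\times2m}$ with the following property. Call $w$ generic if $(w_{c,l})_{l\le2m}\notin Z$. Then generic weights are $2m$-ambiguous, and every compact set of generic weights is $2m$-separating.*

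*(b) All weights are $(2m-1)$-ambiguous.*

*(c) Suppose that every $w\in\mathcal W$ has the form $w_{c,l}=\alpha_c\nu_l$, where the $2^m$ subset sums of the probability vector $\alpha$ are distinct. Then $\mathcal W$ is $(2m-1)$-separating.*

*Proof.* See Appendix A.3.

Fix $\pi_c(j)$ for $j>2m+1$. By (1), the first $2m$ columns of $w$ are, up to a common factor, an invertible affine function of $(\pi_c(j))_{2\le j\le2m+1}$. Hence Lebesgue-almost every choice of these probabilities is generic. The product form in (c) arises when flow size is independent of class.

We can now state the main result.

**Theorem 4.5.** *Fix $q\in(0,1]$.*

*(a) If $\mathcal W$ is $\kappa$-separating and $\Omega=n^{1/(\kappa(2\beta+1))}$, then uniformly over all models in $\Theta$,*
$$
\mathbb E\,\rho^2(\hat f,f)\le C\,\big(n^{1/\kappa}\big)^{-\frac{2\beta}{2\beta+1}} .
$$

*(b) Fix any $\pi$ with finite mean flow size and $\kappa$-ambiguous weights. For all large $n$, even if $\pi$ is known,*
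$$
\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \mathbb E\,\rho^2(\tilde f,f)\ge c_0\,\big(n^{1/\kappa}\log^3n\big)^{-\frac{2\beta}{2\beta+1}},
$$
*where the infimum is over all estimators based on $n$ records.*

*In particular, both bounds apply with $\kappa=2m$ for generic weights when $m\ge2$, and with $\kappa=2m-1$ in the setting of Proposition 4.4(c). The lower bound with $\kappa=2m-1$ holds for every $\pi$ with finite mean.*

*Proof.* See Appendix A.4.

For comparison, $n_0$ complete and labelled flows of finite mean size contain on average a constant multiple of $n_0$ inter-renewals. Their minimax risk has the classical order $n_0^{-2\beta/(2\beta+1)}$ of direct density estimation (Tsybakov, 2009). Equating the two rates gives $n=n_0^{\kappa+o(1)}$. With one class, $\kappa=1$ and there is no loss of rate.

## 5 Full-rate inference with a third timestamp

Suppose that the record also contains the time of the second sampled packet. The duration then splits as $D=D_1+D_2$, where $D_1$ is the first sampled inter-renewal. This costs one extra field, written once per flow.

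**Theorem 5.1.** *Fix $q\in(0,1]$ and any $\Theta$ as in Definition 3.1. There is an estimator $\check f$, based on $n$ records $(K,D_1,D_2)$, such that uniformly over all models in $\Theta$,*
$$
\mathbb E\,\rho^2(\check f,f)\le C\,n^{-\frac{2\beta}{2\beta+1}} .
$$

*Proof.* See Appendix A.5.

No separation or genericity is assumed. The construction follows a principle from mixtures with repeated measurements (Bonhomme et al., 2016): one measurement separates the classes, and the other then enters linearly. Here Proposition 4.2 allows $D_2$ to do the separating, and an exact identity removes the thinning from $D_1$.

## 6 Examples

Take $m=2$, $\beta=2$ and flow sizes with finite mean. Complete flows give risk of order $n^{-4/5}$. We omit logarithmic factors.

**Example 1 (Shared size distribution).** Let the class proportions be $\alpha_1\ne\alpha_2$. The vectors $\pm(\alpha_2,-\alpha_1)$ agree in $P_1$ and $P_2$. Here $\kappa=3$, and the NetFlow risk is $n^{-4/15}$.

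**Example 2 (Class-specific size distributions).** Suppose that $w_{1,l}:w_{2,l}$ equals $1:1$, $5:3$ and $19:7$ for $l=1,2,3$. Then $(2,2)$ and $(1,3)$ agree in $P_1$, $P_2$ and $P_3$. Proposition 4.4 shows that such a pair exists for generic weights, for which the risk is $n^{-1/5}$. Generic differences between the size distributions therefore make the worst case harder.

**Example 3 (Balanced classes).** If $\pi_1=\pi_2$, exchanging the coordinates preserves every $P_l$. Theorem 4.5(b) then holds for every $\kappa$, so no polynomial rate is possible.

In all three examples, under the positivity condition, the third timestamp gives $n^{-4/5}$.

## 7 Discussion

For mixed traffic, the count and duration of a flow determine the moments of each class at nearly the parametric rate. For the class densities, they generically reduce the effective sample size to its $2m$-th root. One additional timestamp recovers the whole loss in rate.

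The results have limits. They concern worst-case risk with $q$ fixed, and the constants in our proofs grow very quickly as $q$ decreases. The estimator requires $m$ and $\Theta$ to be specified, and it solves a non-convex problem. The bounds in Theorem 4.5 differ by a power of $\log n$, and we have not determined the exponent for every non-generic size distribution. Finally, the lower bound applies to $(K,D)$ alone. Other fields, such as ports or byte counts, may carry information about the class.

## References

Antunes, N. and Pipiras, V. (2011). Probabilistic sampling of finite renewal processes. *Bernoulli* 17, 1285–1326.

Belomestny, D., Morozova, E. and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419.

Bonhomme, S., Jochmans, K. and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. *J. R. Stat. Soc. B* 78, 211–229.

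Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31, 1054–1074.

Duval, C. and Kappus, J. (2016). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.

Evans, S. N. and Zhou, X. (1999). Identifiability of exchangeable sequences with identically distributed partial sums. *Electron. Commun. Probab.* 4, 9–13.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 201–224.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

Hohn, N. and Veitch, D. (2006). Inverting sampled traffic. *IEEE/ACM Trans. Netw.* 14, 68–80.

Hohn, N., Veitch, D. and Abry, P. (2003). Cluster processes: a natural language for network traffic. *IEEE Trans. Signal Process.* 51, 2229–2244.

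Lin, J. (2016). A negative answer to a problem of Aldous on determination of exchangeable sequences. *Electron. J. Probab.* 21, no. 30.

Melánová, H., Sturmfels, B. and Winter, R. (2021). Recovery from power sums. arXiv:2106.13981.

Murai, F., Ribeiro, B., Towsley, D. and Wang, P. (2012). On set size distribution estimation and the characterization of large networks via sampling. arXiv:1209.0736.

Rahman, P. A., Beranger, B., Roughan, M. and Sisson, S. A. (2020). Likelihood-based inference for modelling packet transit from thinned flow summaries. arXiv:2008.13424.

Reznick, B. (2001). Patterns of dependence among powers of polynomials. arXiv:math/0106060.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2704–2733.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

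## A Proofs

### A.1 Proof of Proposition 4.1

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_r$ be Laplace transforms of distinct probability laws on $(0,\infty)$. For each $c$, let $e_{c,1},\dots,e_{c,d_c}$ be linearly independent analytic functions on an open interval $I\subset(0,\infty)$, and put $d=\sum_cd_c$. Then the $d$ functions $\varphi_c^l\,e_{c,i}$ are linearly independent for all but at most $\binom d2$ positive integers $l$.*

*Proof.* Put $u_c=\log\varphi_c$. For $c\neq c'$, the difference $u_c-u_{c'}$ is analytic, tends to $0$ at the origin, and is not identically zero. Its derivative therefore has isolated zeros. After shrinking $I$ and relabelling, $u_1'<\dots<u_r'$ on $I$.

Choose subintervals $I_1<\dots<I_r$. In $I_c$, choose $d_c$ points at which the matrix $(e_{c,i}(s))_{i,s}$ is non-singular. Now expand the $d\times d$ determinant of the values $\varphi_c(s)^le_{c,i}(s)$ at all the chosen points. Each term assigns a class $c(s)$ to each point, using class $c$ exactly $d_c$ times, and carries the factor $\exp\{l\sum_su_{c(s)}(s)\}$.

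If $s<s'$ and $c(s)>c(s')$, exchanging the two classes strictly increases the exponent. The unique maximising assignment thus gives class $c$ to the points of $I_c$. Its total coefficient is the product of the $r$ non-zero determinants. So the functions are independent for some large $l_0$.

Independent analytic functions have a Wronskian which is not identically zero. Fix $s_0$ at which the Wronskian for $l=l_0$ is non-zero. For general $l$, the Wronskian at $s_0$, divided by $\prod_c\varphi_c(s_0)^{ld_c}$, is a polynomial in $l$ of degree at most $0+1+\dots+(d-1)$. It is non-zero at $l_0$, and it vanishes whenever the functions are dependent. ∎

For $s>0$ and $0<z<1$,
$$\mathbb E[z^Je^{-sD}]=\sum_{l\ge1}(p+qz)^{l-1}B_l(s).$$
By uniqueness of power series, the two models have the same $B_l$ for every $l$. Together they contain at most $2m$ distinct laws. Lemma A.1, with $d_c=1$ and $e_{c,1}=1$, gives an $l\le k$ at which the $l$-th powers of their transforms are independent. All weights at this $l$ are positive, so comparing coefficients in $B_l$ shows that the two sets of laws coincide. Comparing coefficients at the other values of $l$, and applying Lemma A.1 to the common set of laws, gives the remaining assertions. ∎

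The identification of the laws used only $B_1,\dots,B_k$.

### A.2 Proof of Proposition 4.2

Suppose that one of the bounds in (7) fails. Take a sequence of pairs which violates it with constants tending to infinity. We suppress the sequence index. The left sides of (7) are bounded, so $\eta\to0$.

Pass to a subsequence along which both parameters converge. The transforms are entire and converge locally uniformly, so the two limits have the same $B_1,\dots,B_k$. By Appendix A.1, the choice of labels and (3), they are equal. Mark the common limit by a bar, and put $t=|\tilde v-v|$.

*Step 1: a rank condition.* The $k\times m$ matrix
$$\mathsf A(s)=\big(l\,\bar v_{c,l}\,\bar\psi_c(s)^{l-1}\big)_{l,c}$$
has rank $m$ outside a discrete set. Otherwise all its maximal minors vanish identically, and it has a non-zero kernel vector $(e_c)$ of entire functions. Then
$$\sum_c\bar w_{c,l}\,\bar\varphi_c^{\,l}\,(e_c/\bar\psi_c)=0\quad\text{on }(0,\infty),\qquad l\le k .$$
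This contradicts Lemma A.1 applied to the classes with $e_c\not\equiv0$. Fix $r\in(0,1)$ such that $\mathsf A$ has rank $m$ on the circle $|s-\sigma|=r$.

*Step 2: control of $\psi$.* We have
$$
B_l^{\tilde\theta}-B_l^\theta=\sum_c(\tilde v_{c,l}-v_{c,l})\tilde\psi_c^{\,l}
+\sum_cv_{c,l}\Big(\sum_{j=0}^{l-1}\tilde\psi_c^{\,j}\psi_c^{\,l-1-j}\Big)(\tilde\psi_c-\psi_c). \tag{8}
$$
The matrix multiplying $\tilde\psi-\psi$ converges uniformly to $\mathsf A$ on the circle. With the maximum principle, this gives, far enough along the sequence,
$$
\sup_{|s-\sigma|\le r}|\tilde\psi(s)-\psi(s)|\le C(\eta+t). \tag{9}
$$

*Step 3: $t=O(\eta)$.* Otherwise $t>0$ and $\eta/t\to0$ along a subsequence. By (9) and Montel's theorem, we may assume that $(\tilde v-v)/t\to b\ne0$, and that $(\tilde\psi_c-\psi_c)/t\to h_c$ locally uniformly in $|s-\sigma|<r$. Here $h_c(\sigma)=0$. Dividing (8) by $t$ gives
$$
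\sum_c b_{c,l}\,\bar\psi_c^{\,l}+\sum_c l\,\bar v_{c,l}\,\bar\psi_c^{\,l}\,(h_c/\bar\psi_c)=0
\quad\text{on }(\sigma-r,\sigma+r),\qquad l\le k .
$$
If $h_c\not\equiv0$, then $1$ and $h_c/\bar\psi_c$ are independent, because $h_c(\sigma)=0$. Apply Lemma A.1 with this pair of functions for each such class, and with the single function $1$ for the other classes. Since $d\le2m$, the resulting family is independent for some $l\le k$. As $\bar v_{c,l}>0$, every $h_c$ must vanish identically. Then (3) forces $b=0$, a contradiction.

*Step 4: continuation.* The entire function $\tilde\psi_c-\psi_c$ is now $O(\eta)$ on $|s-\sigma|\le r$. Because the supports lie in $[0,1]$, it is uniformly bounded on any fixed disc $|s-\sigma|\le r'$. For $r'>2\sigma+1$, Hadamard's three-circles theorem bounds it on $|s-\sigma|\le2\sigma+1$ by $O(\eta^{a'})$, where
$$a'=\frac{\log(r'/(2\sigma+1))}{\log(r'/r)} .$$
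Choose $r'$ so that $a'\ge a$. Finally,
$$\psi_c(0)\in[1,e^\sigma],\qquad \varphi_c=\psi_c/\psi_c(0),\qquad w_{c,l}=v_{c,l}\,\psi_c(0)^l .$$
Both bounds in (7) therefore hold with fixed constants along the subsequence, contrary to its choice. ∎

### A.3 Proof of Proposition 4.4

Write $w_l=(w_{c,l})_c$ and $x_l(z,\zeta)=(z_c^l-\zeta_c^l)_c$. Then $P_l(z)-P_l(\zeta)=w_l\cdot x_l$, where the product is bilinear.

**Lemma A.2.** *Let $V\neq\{0\}$ be a linear subspace of $\mathbb C^{2m}$, and let $T\subset\{1,\dots,2m\}$ satisfy $\#T\ge\dim V$. For $w$ outside a proper algebraic cone in $\mathbb C^{m\times2m}$, there is no sequence $(z,\zeta)$ in $V$ along which $x_l\ne0$ and $w_l\cdot x_l/|x_l|\to0$ for all $l\in T$.*

*Proof.* Map each point of $V$ at which all these $x_l$ are non-zero to $([x_l])_{l\in T}$, in a product of copies of the projective space $\mathbb{CP}^{m-1}$. Let $X$ be the Zariski closure of the image. The map is invariant under scaling, so $\dim X\le\dim V-1$.

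Each point $(\xi_l)\in X$ imposes $\#T$ independent linear conditions $w_l\cdot\xi_l=0$ on $w$. The set of pairs $(\xi,w)$ satisfying them has dimension at most $\dim X+2m^2-\#T<2m^2$. Its projection to the $w$ coordinate thus lies in a proper algebraic cone. Since $X$ is compact, a sequence of the stated kind would have a limit point placing $w$ in this projection. ∎

*Separation in (a).* For $A\subset\{1,\dots,m\}$ and roots of unity $(\omega_c)_{c\in A}$ of order at most $2m$, put
$$
V_{A,\omega}=\{\zeta_c=\omega_cz_c\text{ for }c\in A\},\qquad
V^0_{A,\omega}=V_{A,\omega}\cap\{z_c=\zeta_c=0\text{ for }c\notin A\}.
$$
Their dimensions are $2m-\#A$ and $\#A$. Let $Z_1$ be the union of the finitely many cones given by Lemma A.2 for these subspaces and all admissible $T$.

Let $\mathcal W$ be compact and avoid $Z_1$. We show that $\max_{l\le2m}|w_l\cdot x_l|$ is bounded away from zero over $w\in\mathcal W$ and all $z,\zeta\in\mathbb C^m$ with $|z-\zeta|=1$. By homogeneity, any pair then satisfies $|w_l\cdot x_l|\ge\gamma|z-\zeta|^l$ for some $l\le2m$, which gives $2m$-separation.

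Suppose instead that the maximum tends to zero along a sequence. Pass to a subsequence with the following properties:

- The weights converge to some $w\in\mathcal W$.
- The difference $\delta=z-\zeta$ converges.
- Each $z_c$ converges or tends to infinity.
- For each $l\le2m$, either $x_l\to0$ or $|x_l|$ is bounded away from zero.

Let $S$ be the set of $l\le 2m$ with $x_l\to0$. For $l\notin S$ we have $w_l\cdot x_l/|x_l|\to0$, with the limiting weights. Lemma A.2 for $V=\mathbb C^{2m}$ shows that $S$ is non-empty. Put $l_0=\max S$ and $A=\{c:\lim\delta_c\ne0\}$, which is also non-empty.

Whenever $z_c\to\infty$,
$$z_c^l-\zeta_c^l=l\,z_c^{\,l-1}\delta_c\,(1+o(1)).$$
Together with $x_{l_0}\to0$, this has two consequences.

- For $c\in A$, both $z_c$ and $\zeta_c$ converge. Their limits are distinct and have equal $l_0$-th powers. They are therefore $z_c^*\ne0$ and $\omega_cz_c^*$, where $\omega_c\ne1$ and $\omega_c^{l_0}=1$.
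- For $c\notin A$, we have $z_c^l-\zeta_c^l\to0$ for every $l\le l_0$.

Let $(z^*,\zeta^*)\in V^0_{A,\omega}$ have these limiting coordinates on $A$. For $l\le l_0$ we obtain $x_l\to x_l(z^*,\zeta^*)$. This limit is zero exactly when $l$ is a multiple of $e$, where $e\ge2$ is the least common multiple of the orders of the $\omega_c$. Hence $T_0=\{1,\dots,l_0\}\setminus S$ has $(e-1)\,\#S\ge\#S$ elements.

For $l\in T_0$, the vector $x_l(z^*,\zeta^*)$ is non-zero and is annihilated by $w_l$. Lemma A.2, applied to a constant sequence in $V^0_{A,\omega}$, forces $\#T_0<\#A$. Thus
$$\#S<\#A .$$

Now replace $\zeta_c$ by $\omega_cz_c$ for $c\in A$ along the original sequence. Each $x_l$ changes by $o(1)$. The new sequence lies in $V_{A,\omega}$, and it eventually has the properties in Lemma A.2 for $T=\{1,\dots,2m\}\setminus S$. But $\#T>2m-\#A=\dim V_{A,\omega}$. This contradicts $w\notin Z_1$.

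*Ambiguity in (a).* By Chevalley's theorem, the $2m$-ambiguous complex weights form a constructible set, and this set is invariant under scaling. If it has non-empty interior, its complement lies in a proper algebraic cone $Z_2$, and we may take $Z=Z_1\cup Z_2$.

To find an interior point, let $c(1)=2$ and $c(l)=\lfloor l/2\rfloor+1$ for $2\le l\le2m-1$. Choose weights for which the equations $P_l(z)=P_l(\zeta)$ read
$$
z_{c(l)}^l-\zeta_{c(l)}^l-(2^l-1)(z_1^l-\zeta_1^l)=0,\qquad l\le2m-1 .
$$
They are solved by $(z_1,\zeta_1)=(1,0)$ and $(z_c,\zeta_c)=(2,1)$ for $c\ge2$.

Fix $z_1=1$. At this solution the Jacobian in the other $2m-1$ variables is block triangular. Only the first equation has a non-zero derivative in $\zeta_1$, and that derivative is $1$. Equations $l=2c-2$ and $l+1$ give a block in $(z_c,\zeta_c)$ with determinant $l(l+1)2^{l-1}\ne0$. The implicit function theorem supplies a solution with $z\ne\zeta$ for all nearby weights.

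*Part (b).* The $m-1$ homogeneous equations $P_1(z)=P_3(z)=\dots=P_{2m-3}(z)=0$ have a non-zero solution in $\mathbb C^m$. Take $\zeta=-z$. The even power sums agree automatically.

*Part (c).* Let $|z|,|\zeta|\le1$, and suppose that $d=|z-\zeta|>0$ is attained at coordinate $c^*$. Put $\varrho=\sum_c\alpha_c(\delta_{z_c}-\delta_{\zeta_c})$, where $\delta_x$ now denotes a point mass.

Join two of the at most $2m$ distinct points $z_c,\zeta_c$ when they are within $d/(2m)$ of each other. The connected component $E$ of $z_{c^*}$ has diameter less than $d$, so it omits $\zeta_{c^*}$. Thus $\varrho(E)$ is a difference of sums over two different subsets, and $|\varrho(E)|\ge c_0$ uniformly on $\mathcal W$.

Let $\Pi$ be the polynomial of least degree which interpolates $1_E$ at these points. Its degree is at most $2m-1$. Its Newton coefficients are
$$\frac1{2\pi i}\oint_\Gamma\frac{\mathrm dx}{(x-t_0)\cdots(x-t_j)},$$
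where $t_0,t_1,\dots$ are the points and $\Gamma$ bounds the union of the discs of radius $d/(5m)$ about $E$. The contour has length $O(d)$ and stays at least $d/(5m)$ from every point. So all coefficients of $\Pi$ are $O(d^{-(2m-1)})$. Since $\varrho$ has total mass zero and the $\nu_l$ are bounded below,
$$
c_0\le\Big|\int\Pi\,\mathrm d\varrho\Big|\le C\,d^{-(2m-1)}\max_{l\le2m-1}|P_l(z)-P_l(\zeta)| .\qquad∎
$$

### A.4 Proof of Theorem 4.5

**Upper bound.** Label $\hat\theta$ as in Proposition 4.2. By (6) and (7), $|\hat v-v|\le C\Delta$. Put $b_c=\varphi_c(\sigma)/\hat\varphi_c(\sigma)\in[e^{-\sigma},e^\sigma]$. For $s=\sigma+iy$, let
$$z_c=\varphi_c(s),\qquad \zeta_c=b_c\hat\varphi_c(s)=\varphi_c(\sigma)\hat\psi_c(s).$$
Then $|z|,|\zeta|\le1$. With the true weights,
$$P_l(z)=B_l^\theta(s),\qquad P_l(\zeta)=\sum_cv_{c,l}\hat\psi_c(s)^l=B_l^{\hat\theta}(s)+O(\Delta).$$
Separation gives
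$$
|z-\zeta|^2\le C\Big(\Delta^2+\sum_{l\le k}|B_l^{\hat\theta}(s)-B_l^\theta(s)|^2\Big)^{1/\kappa}.
$$
By Jensen's inequality, the integral of $|z-\zeta|^2$ over $|y|\le\Omega$ is at most $C\Omega\Delta^{2/\kappa}$.

As a function of $y$, $z_c-\zeta_c$ is the Fourier transform of $e^{-\sigma x}(f_c-b_c\hat f_c)$. The latter has bounded Sobolev norm of order $\beta$, since $e^{-\sigma x}$ agrees on $[0,1]$ with a smooth compactly supported multiplier. The integral over $|y|>\Omega$ is therefore $O(\Omega^{-2\beta})$. Plancherel's theorem yields
$$
\|f_c-b_c\hat f_c\|_2^2\le C\big(\Omega\Delta^{2/\kappa}+\Omega^{-2\beta}\big).
$$
Both densities integrate to one on $[0,1]$, so $|1-b_c|\le\|f_c-b_c\hat f_c\|_2$. The same bound thus holds for $\|f_c-\hat f_c\|_2^2$. Finally, $\mathbb E\Delta^{2/\kappa}\le Cn^{-1/\kappa}$ by (6), and the choice of $\Omega$ proves (a).

**Lower bound.** Fix $z\ne\zeta$ with $P_l(z)=P_l(\zeta)$ for $l<\kappa$.

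*Step 1: the hypotheses.* Take a smooth density $\chi$ supported in $[1/4,3/4]$ whose transform $\xi(y)=\int e^{-iyx}\chi(x)\,\mathrm dx$ satisfies
$$|\xi(y)|\le Ce^{-\sqrt{|y|}},\qquad \xi=0\ \text{ on }8\pi\mathbb Z\setminus\{0\}.$$
For example, convolve a Gevrey bump of order less than $2$ on $[1/4,1/2]$ with the uniform density on $[0,1/4]$.

For a small constant $\varepsilon_0$, put
$$
\varepsilon=\varepsilon_0n^{-1/(2\kappa)},\qquad
\Lambda=8\pi\lceil\log^3n\rceil,\qquad
M=\big\lfloor\varepsilon_0(\varepsilon^2\Lambda^{2\beta})^{-1/(2\beta+1)}\big\rfloor,
$$
and $y_j=(M+j)\Lambda$ for $1\le j\le M$. For $\tau\in\{0,1\}^M$, let $a_{c,j}=z_c$ if $\tau_j=0$, and $a_{c,j}=\zeta_c$ otherwise. Define
$$
f_c^\tau(x)=f_c^\circ(x)+2\varepsilon\,\chi(x)\operatorname{Re}\sum_{j=1}^Ma_{c,j}e^{iy_jx}.
$$
Its transform is
$$
\varphi_c^\tau(iy)=\varphi_c^\circ(iy)+\varepsilon\sum_j\big[a_{c,j}\,\xi(y-y_j)+\overline{a_{c,j}}\,\xi(y+y_j)\big]. \tag{10}
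$$

The perturbation has integral zero. Its supremum is $O(\varepsilon M)$, which tends to zero because $\beta>1/2$. The sums $\sum_j|\xi(y\pm y_j)|$ are uniformly bounded, so Cauchy–Schwarz bounds its squared Sobolev norm by
$$C\varepsilon^2M(M\Lambda)^{2\beta}\le C\varepsilon_0^{2\beta+1}.$$
For small $\varepsilon_0$ and large $n$, we therefore have $f^\tau\in\mathcal F$ and $f_c^\tau\ge f_c^\circ/2$ for every $\tau$.

*Step 2: cancellation.* Call a quantity *negligible* if it is smaller than every power of $1/n$, uniformly in $\tau$ and $j$. The function $\varphi_c^\circ(iy)$ decays faster than every power of $y$, and $M$ grows polynomially in $n$. Also $Me^{-\sqrt{\Lambda/2}}$ is negligible. Hence (10) gives
$$
\varphi_c^\tau(iy)=\varepsilon\,a_{c,j}\,\xi(y-y_j)+\text{negligible},\qquad |y-y_j|\le\Lambda/2. \tag{11}
$$

Let $\tau$ and $\tau'$ differ only at $j$, with $\tau_j=0$, and fix $l$. Put $G_{c,l}=(f_c^\tau)^{*l}-(f_c^{\tau'})^{*l}$. On the band in (11), the Fourier transform of $G_{c,l}$ is
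$$\varepsilon^l\,\xi(y-y_j)^l\,(z_c^l-\zeta_c^l)+\text{negligible}.$$
The reflected band follows by conjugation. Outside these two bands the transform is bounded by $l\,|\varphi_c^\tau-\varphi_c^{\tau'}|$, whose $L^2$ norm there is negligible. By Plancherel's theorem and the choice of $z$ and $\zeta$,
$$
\|G_{c,l}\|_2^2\le C_l\,\varepsilon^{2l},\qquad
\Big\|\sum_cw_{c,l}G_{c,l}\Big\|_2^2\ \text{ is negligible for }l<\kappa. \tag{12}
$$
Here $C_l$ does not depend on $\varepsilon_0$ once $n$ is large.

*Step 3: distance between the experiments.* Write $\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, which is at most $\int(g-g')^2/g$. The function $G_{c,l}$ is supported in $[1/4,\,l-1/4]$. On this interval, $(f_c^\tau)^{*l}\ge2^{-l}(f_c^\circ)^{*l}$ is bounded away from zero. For each fixed $l$, the bounds (12) therefore also hold for the corresponding squared Hellinger distances.

Any $l\ge\kappa$ is a sum of at most $l$ integers from $[\kappa,2\kappa-1]$, and $\mathsf H^2$ is subadditive under convolution. Hence, with one constant for all $l\ge\kappa$,
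$$\mathsf H^2\big((f_c^\tau)^{*l},(f_c^{\tau'})^{*l}\big)\le C\,l\,\varepsilon^{2\kappa}.$$

Reveal $L$ to the statistician, and also reveal $Y$ when $L\ge\kappa$. This can only increase the Hellinger distance. Given $L$, the count $J$ carries no further information. The squared Hellinger distance between the laws of one record is thus at most
$$C\varepsilon^{2\kappa}\,\mathbb EL+\text{negligible}\le C\varepsilon_0^{2\kappa}/n,$$
since the flow size has finite mean. For small $\varepsilon_0$, the laws of $n$ records under $\tau$ and $\tau'$ are within $1/2$ in total variation.

*Step 4: conclusion.* Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when all neighbouring laws are within $1/2$ in total variation, every estimator of $\tau$ has maximal expected Hamming error at least $M/4$.

The $f^\tau$ converge uniformly to $f^\circ$, whose components are distinct. So for large $n$ the identity attains the minimum in $\rho(f^\tau,f^{\tau'})$, for all $\tau,\tau'$. Integrating (11) over $|y-y_j|\le1$ at each differing coordinate gives
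$$\rho^2(f^\tau,f^{\tau'})\ge c_0\,\varepsilon^2\,\#\{j:\tau_j\ne\tau_j'\}.$$
Given any estimator $\tilde f$, let $\tilde\tau$ minimise $\rho(\tilde f,f^{\tilde\tau})$. Then $\rho(f^{\tilde\tau},f^\tau)\le2\rho(\tilde f,f^\tau)$. The maximal risk of $\tilde f$ is therefore at least a constant multiple of
$$M\varepsilon^2\asymp(\varepsilon^2/\Lambda)^{2\beta/(2\beta+1)} .$$
This proves (b). The last assertions of the theorem follow from Proposition 4.4. ∎

### A.5 Proof of Theorem 5.1

Compute $\hat\theta$ with $\Omega=1$, and label it as in Proposition 4.2. Put
$$\mathcal E=|\hat w-w|+\sup_{|s|\le\sigma+1}|\hat\varphi(s)-\varphi(s)| .$$
Taking $a=2\beta/(2\beta+1)$ in (7), and using (6), gives $\mathbb E\mathcal E^2\le Cn^{-2\beta/(2\beta+1)}$.

*Step 1: an exact identity.* Condition on $Y=c$ and $L=j+b$, with $j,b\ge1$. The second sampled packet comes $j$ inter-renewals after the first with probability $qp^{j-1}$. On that event,
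$$J-1\sim\mathrm{Bin}(b-1,q),\qquad D_1\sim F_c^{*j},\qquad D_2\sim F_c^{*b},$$
and these variables are independent.

For $\operatorname{Re}s=\sigma$, $t\in[\sigma,\sigma+1]$ and $b\in\{1,2\}$, it follows from (4) that
$$
H_b(s,t):=\mathbb E\big[q^{-1}1_{\{J\ge1\}}\,g_b(J-1)\,e^{-sD_1-tD_2}\big]=\sum_cQ_{c,b}(s)\,\varphi_c(t)^b,
$$
where
$$Q_{c,b}(s)=\sum_{j\ge1}w_{c,j+b}\,p^{j-1}\varphi_c(s)^j .$$
By (5), the empirical mean $\widehat H_b(s,t)$ has variance at most $1/n$.

Splitting off the term $j=1$ gives
$$
Q_{c,1}=\varphi_c\,U_c,\qquad U_c=w_{c,2}+p\,Q_{c,2}. \tag{13}
$$
Moreover, $|Q_{c,b}(s)|\le|\varphi_c(s)|\le w_*/2$, so $|U_c|\ge w_*/2$.

*Step 2: separating the classes.* By (3), analyticity and compactness,
$$\Big\|\sum_ca_c\tilde\varphi_c^{\,b}\Big\|_{L^2[\sigma,\sigma+1]}\ge c_0|a|$$
for all $a\in\mathbb C^m$ and all $\tilde f\in\mathcal F$, including $\hat f$. Let $\widehat Q_{c,b}(s)$ be the least-squares coefficients of $\widehat H_b(s,\cdot)$ on the functions $\hat\varphi_c^{\,b}$ in this space. Put
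$$\mathcal N(s)=\sum_{b=1}^2\|\widehat H_b(s,\cdot)-H_b(s,\cdot)\|_{L^2[\sigma,\sigma+1]} .$$
The least-squares operator has bounded norm, and $\widehat Q-Q$ is its value at
$$(\widehat H_b-H_b)+\sum_cQ_{c,b}\,(\varphi_c^b-\hat\varphi_c^{\,b}).$$
Therefore
$$
|\widehat Q_{c,b}(s)-Q_{c,b}(s)|\le C\big(\mathcal N(s)+\mathcal E\,|\varphi(s)|\big),\qquad \mathbb E\,\mathcal N(s)^2\le4/n. \tag{14}
$$

*Step 3: inversion.* Put $\widehat U_c=\hat w_{c,2}+p\,\widehat Q_{c,2}$. Define $\check\varphi_c=\widehat Q_{c,1}/\widehat U_c$ when $|\widehat U_c|\ge w_*/4$, and $\check\varphi_c=0$ otherwise. In the second case $|\widehat U_c-U_c|\ge w_*/4$. In both cases, (13) and (14) give
$$
|\check\varphi_c-\varphi_c|\le C\big(|\widehat Q_{c,1}-Q_{c,1}|+|\varphi_c|\,|\widehat U_c-U_c|\big)\le C\big(\mathcal N+\mathcal E\,|\varphi|\big).
$$
With $\Omega'=n^{1/(2\beta+1)}$, set
$$
\check f_c(x)=\frac{1_{[0,1]}(x)}{2\pi}\operatorname{Re}\int_{-\Omega'}^{\Omega'}e^{(\sigma+iy)x}\,\check\varphi_c(\sigma+iy)\,\mathrm dy .
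$$
The integral $\int|\varphi(\sigma+iy)|^2\,\mathrm dy$ is bounded on $\mathcal F$. Plancherel's theorem and the tail bound of Appendix A.4 now give
$$
\mathbb E\|\check f_c-f_c\|_2^2\le C\Big(\frac{\Omega'}{n}+\mathbb E\mathcal E^2+(\Omega')^{-2\beta}\Big)\le C\,n^{-\frac{2\beta}{2\beta+1}} .\qquad∎
$$
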